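# Gaussianizing Generalized Linear Models for False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distribution of the covariates is unknown, the main finite-sample methods for controlling the false discovery rate (FDR) in regression require a Gaussian linear model. We show that a generalized linear model can be converted into one. For any canonical model with bounded linear predictors, a polynomial-time randomized algorithm outputs a synthetic response that follows a Gaussian linear model with the same design and the same coefficients, up to total variation error $n^{-10}$. It keeps any prescribed fraction, below one, of the Fisher information. The only condition on the design is that its leverages be at most $c/(\log n\log\log n)^2$, which permits $n/(\log n)^{2+o(1)}$ covariates with arbitrary correlations and no sparsity. Fixed-X knockoffs and other linear-model procedures therefore inherit their finite-sample FDR and power guarantees in logistic and Poisson regression. We also show that such a conversion is in general impossible once leverages exceed $C/\log n$.

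## 1 Introduction

Binary and count responses are common in genomics and clinical research, and they often come with many dependent covariates. For a regression with coefficient vector $\beta\in\mathbb R^p$, variable selection amounts to testing $H_{0j}:\beta_j=0$ for $j=1,\dots,p$. Following Benjamini and Hochberg (1995), a selected set $\widehat{\mathcal H}_1$ is judged by
$$\mathrm{FDR}=\mathbb E\left[\frac{\#\{j\in\widehat{\mathcal H}_1:\beta_j=0\}}{\#\widehat{\mathcal H}_1\vee1}\right].$$
We ask whether the guarantees available in the Gaussian linear model can be had in a generalized linear model (GLM) without knowing the law of the covariates. Three lines of work bear on this question.

**The Knockoff-Type Methods.** The fixed-X filter of Barber and Candès (2015) controls the FDR in finite samples for any full-rank design with $n\ge2p$. It relies on the exact joint normality of least squares, as does the conditional calibration of Fithian and Lei (2022) when applied to regression. Model-X knockoffs (Candès et al., 2018) allow any response but need the covariate law.

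**The Mirror-Type Methods.** Gaussian mirrors (Xing et al., 2023) give symmetric null statistics in linear models. Dai et al. (2023) obtain asymptotic FDR control in GLMs by data splitting. Wu, Yuan and Jiang (2026), whose paper prompted this one, identify exact symmetry as a main obstacle beyond linear models. Their Bi-Gaussian Mirrors (BGM) replace it by two external Gaussian perturbations. Their theory is asymptotic, and it assumes uniformly consistent estimates and weakly dependent null statistics. Some control of the joint law is indispensable: Zhang (2026) shows that a mirror threshold can have FDR near one even when every null score is standard normal.

**The Normal-Approximation Methods.** Classical normal approximation for the maximum likelihood estimator generally requires $p=o(\sqrt n)$ (Portnoy, 1988). For a single functional, the jackknife reaches about $n^{2/3}$ (Lin et al., 2024), and higher-order corrections go further in i.i.d. models (Koltchinskii and Li, 2023). The proportional-dimension theory of Sur and Candès (2019) assumes Gaussian covariates. Gaussian approximations of an entire experiment (Grama and Nussbaum, 1998; Carter, 2002) require effective dimension below $\sqrt n$, and two-sided equivalence can fail at that boundary (Brown and Zhang, 1998).

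In this paper we show that external Gaussian noise can turn a GLM into a linear model. Giving up an arbitrarily small fraction of the information moves the dimension limit from $\sqrt n$ to $n/(\log n)^{2+o(1)}$. The approximation holds jointly for all coordinates in total variation, so it transfers every procedure at once. To our knowledge, no such reduction was known for general designs beyond $p\asymp\sqrt n$. Table 1 compares the resulting FDR guarantee with earlier ones.

**Table 1.** Comparison of FDR guarantees.

| Method | GLMs | Finite-sample | Main requirement |
|---|---|---|---|
| This paper | ✓ | ✓ | Small leverage, bounded linear predictors |
| Fixed-X knockoffs | × | ✓ | $n\ge 2p$ |
| Model-X knockoffs | ✓ | ✓ | Known covariate law |
| Gaussian mirrors | × | × | Weak dependence |
| BGM | ✓ | × | Consistency, weak dependence |

The construction borrows several ideas:

- Reverse-time diffusion is due to Anderson (1982), and stochastic localization to Eldan (2013).
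- Complex Langevin dynamics was proposed by Parisi (1983). Its formal justification through holomorphic observables is examined by Aarts et al. (2010).
- Imaginary Gaussian noise was used for unbiased estimation by Stefanski (1989).
- Related reductions in total variation appear in Barber and Janson (2022) and Lou et al. (2024).

The new step is to prove that complex Langevin dynamics lets a reverse diffusion extract more Gaussian information than was added to the data.

Section 2 presents the method and its theoretical properties, and Section 3 concludes. All proofs are in the supplementary materials at the end.

## 2 Methodology and theoretical properties

### 2.1 Model setup and hypothesis testing

Let $X\in\mathbb R^{n\times p}$, $n\ge8$, be a fixed design of rank $p$ with rows $x_i^\top$. The responses are independent draws from a nondegenerate natural exponential family,
$$Y_i\sim e^{\theta_iy-\psi(\theta_i)}\mu(dy),\qquad\theta_i=x_i^\top\beta.$$
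Logistic and Poisson regression have $\psi(\theta)=\log(1+e^\theta)$ and $\psi(\theta)=e^\theta$. Random designs are covered by conditioning on $X$.

**Assumption 1 (Bounded linear predictors).** Every $\theta_i$ lies in a known compact interval $K$ in the interior of the natural parameter space.

Fix an information loss $\eta\in(0,1)$ and an accuracy $\varepsilon\in(0,1/2]$. Positive constants $c,C$ depend only on the family, $K$ and $\eta$, and may change from line to line.

**Assumption 2 (Small leverage).** With $\ell=\log(n/\varepsilon)$ and a sufficiently small constant $c_0$,
$$h:=\max_i x_i^\top(X^\top X)^{-1}x_i\le \frac{c_0}{(\ell\log\ell)^2}.$$

This assumption involves only the column space of $X$, so it does not restrict the correlations among covariates. One always has $h\ge p/n$. For i.i.d. sub-Gaussian rows and small $p/n$, one has $h=O((p+\log n)/n)$ with high probability.

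We work in the coordinates $v_i=(X^\top X)^{-1/2}x_i$ and $u=(X^\top X)^{1/2}\beta$. Then
$$\sum_iv_iv_i^\top=I,\qquad |v_i|^2\le h,\qquad\theta_i=v_i^\top u,\qquad |u|\le C\sqrt n.$$
Put $\delta=\eta/5$, $\kappa=\min_K\psi''$ and $\bar\kappa=\max_K\psi''$. The imaginary unit is $\mathrm i$, and $\top$ never involves conjugation. We write $\mathcal W_1$ for the Euclidean 1-Wasserstein distance.

### 2.2 The imaginary Gaussian perturbation

Choose $r_0>0$ such that $\psi$ is holomorphic near the rectangle $\{\operatorname{dist}(\operatorname{Re}z,K)\le r_0,\ |\operatorname{Im}z|\le r_0\}$ and $\mathbb Ee^{r_0|Y_i|}\le C$. Choose $\rho\in(0,r_0/5]$ such that
$$|\psi''(z)-\psi''(x)|\le\delta\kappa/8\quad\text{for }x\in K,\ |z-x|\le5\rho.\tag{1}$$
We first replace $\psi'$ by a function that is strongly monotone on the whole plane.

**Lemma 1 (Surrogate link).** Let $N\ge C$ and $\omega=c/\log N\le\min(1,\rho/3)$. For every closed interval $J\subset K$, possibly a point, there is a smooth $\gamma_J:\mathbb C\to\mathbb C$ that commutes with conjugation and has the following properties.

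1. It is holomorphic on $|\operatorname{Im}z|<\omega$.
2. $|\gamma_J(z)-\psi'(z)|\le e^{-N}$ if $\operatorname{dist}(\operatorname{Re}z,J)\le2\rho$ and $|\operatorname{Im}z|\le\omega$.
3. $\operatorname{Re}[\{\gamma_J(z)-\gamma_J(z')\}\overline{(z-z')}]\ge(1-\delta)a_J|z-z'|^2$, where $a_J=\min_J\psi''$.
4. It is $C$-Lipschitz, $|\gamma_J(0)|\le C$, and its derivatives of order $k\ge1$ are bounded by $C_k\omega^{-k}$.

Now take a set of rows $\mathcal I$ and intervals $J_i$ with $\operatorname{dist}(\theta_i,J_i)\le\rho$ for $i\in\mathcal I$. Write $\gamma_i=\gamma_{J_i}$ and $S=\sum_{i\in\mathcal I}v_iY_i$. Let $\lambda\in(0,1]$, $\alpha\ge0$ and a positive definite matrix $M$ satisfy
$$M+\alpha I\preceq(1-\delta)\sum_{i\in\mathcal I}a_{J_i}v_iv_i^\top,\qquad\lambda\omega^2\ge Nh.\tag{2}$$
For $t\in[0,1]$ and $r\in\mathbb R^p$, consider the diffusion on $\mathbb C^p$
$$d\zeta_s=-b(\zeta_s)\,ds+\mathrm i\sqrt2\,dW_s,\qquad b(z)=\sum_{i\in\mathcal I}v_i\gamma_i(v_i^\top z)+(\lambda I-tM)z-r,\tag{3}$$
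where $W$ is a real Brownian motion. It has a unique stationary law $\nu_{t,r}$, whose mean we denote by $m(t,r)$.

Below, $\Delta$ stands for any bound of the form $n^Ce^{-cN}$, and $\nabla m$ is the Jacobian in $r$.

**Proposition 1.** Under Assumption 1 and (2), the function $m$ is real, smooth and $(\lambda+\alpha)^{-1}$-Lipschitz in $r$. Moreover:

(a) For all $t$ and $r$,
$$\|\nabla m-\nabla m^\top\|+\Big|\partial_tm-(\nabla m)Mm+\tfrac12\sum_{j,k}M_{jk}\partial_{r_j}\partial_{r_k}m\Big|\le(1+|r|)^C\Delta.$$

(b) If $G\sim\mathcal N(\lambda u,\lambda I)$ is independent of $S$ and $R=S+G$, then
$$\mathbb E\,\big|m(0,R)-\mathbb E[G/\lambda\mid R]\big|\le\Delta.$$

Part (b) says that $u-m(0,\cdot)$ is nearly the gradient of the log density of $S+G$. Part (a) says that $m$ evolves as this gradient would if a Gaussian summand with covariance $tM$ were removed. Here $M$ may be much larger than $\lambda I$, in which case an exact summand of that size need not exist.

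### 2.3 The Gaussian amplifier

We call $G\sim\mathcal N(\lambda u,\lambda I)$ a *seed*. It is a Gaussian observation of $u$ with information $\lambda I$. Given any input $G$, the *amplifier* solves
$$dZ_t=M\,m(t,S+G-Z_t)\,dt+M^{1/2}dB_t,\qquad Z_0=0,\tag{4}$$
with a fresh Brownian motion $B$, and returns $Z_1$.

**Proposition 2.** Under the conditions of Proposition 1, if $G$ is a seed independent of $S$, then
$$\mathcal W_1\big(Z_1,\mathcal N(Mu,M)\big)\le\Delta.$$

Thus a weak Gaussian observation, combined with non-Gaussian data, produces a strong Gaussian observation.

### 2.4 A self-seeding procedure for FDR control

No seed is available at the start. However, part of the amplifier's output can serve as the next seed, and this recursion forgets its starting point geometrically. We can therefore start from zero.

Set $N=\lceil C_0\ell\rceil$ for a large constant $C_0$, and put $\phi=\delta\kappa/(2\bar\kappa)$ and $\lambda_0=\kappa\phi/(32N)$. Each $\xi$ below is a fresh standard Gaussian vector.

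> **Algorithm 1: Gaussianization of a GLM**
>
> **Input:** $X$, $Y$, $K$, $\eta$, $\varepsilon$.
>
> 1. Without using $Y$, choose disjoint sets of rows $\mathcal I_1,\dots,\mathcal I_N$ such that $\sum_{i\in\mathcal I_k}v_iv_i^\top\succeq\frac{\phi}{2N}I$ for each $k$, and $\sum_k\sum_{i\in\mathcal I_k}v_iv_i^\top\preceq2\phi I$.
> 2. Set $G_0=0$. For $k=1,\dots,N$, run the amplifier on $\mathcal I_k$ with input $G_{k-1}$, $J_i=K$, $\lambda=\lambda_0$ and $M=4\lambda_0I$. From its output $Z^{(k)}$, form $G_k=Z^{(k)}/4+\sqrt{3\lambda_0/4}\,\xi$.
> 3. With a single $\xi$, form the mirror pair $G^\pm=(G_N\pm\sqrt{\lambda_0}\,\xi)/2$. Let $\hat\theta_i$ be the point of $K$ nearest to $2v_i^\top G^+/\lambda_0$, and put $\widehat H=\sum_{i=1}^n\psi''(\hat\theta_i)v_iv_i^\top$.
> 4. Run the amplifier on the unused rows with input $G^-$, $J_i=\{\hat\theta_i\}$, $\lambda=\lambda_0/2$ and $M=(1-3\delta)\widehat H$. Call the output $Z$.
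> 5. Draw $\hat u\sim\mathcal N\big(M^{-1}Z,\ \{(1-4\delta)\widehat H\}^{-1}-M^{-1}\big)$. Put $\hat\beta=(X^\top X)^{-1/2}\hat u$ and $\widehat D=(1-4\delta)\operatorname{diag}\{\psi''(\hat\theta_i)\}$.
> 6. Draw $Y^*\sim\mathcal N\big(X\hat\beta,\ \widehat D^{-1}-X(X^\top\widehat DX)^{-1}X^\top\big)$.
>
> **Output:** the weights $\widehat D$ and the synthetic response $Y^*$.

Our main result is the following.

**Theorem 1 (Gaussianization).** Suppose Assumptions 1 and 2 hold. The law of $(\widehat D,Y^*)$ is within total variation distance $\varepsilon$ of the law of a pair $(D,Y^\circ)$, with $D$ diagonal, such that
$$Y^\circ\mid D\sim\mathcal N(X\beta,D^{-1}),\qquad(1-\eta)\psi''(\theta_i)\le D_{ii}\le\psi''(\theta_i)\quad\text{for all }i.\tag{5}$$
The same holds, with $2\varepsilon$ in place of $\varepsilon$, for a discretized algorithm that uses $(n/\varepsilon)^C$ arithmetic operations, Gaussian draws and evaluations of $\psi''$ and the surrogate links.

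The Fisher information of the GLM is $X^\top\operatorname{diag}\{\psi''(\theta_i)\}X$. Hence the synthetic model keeps a fraction $1-\eta$ of it in every direction. Adding further noise to $Y^*$ gives the ordinary linear model $\mathcal N(X\beta,\sigma^2I)$ with $\sigma^{-2}=(1-\eta)\kappa$, to the same accuracy.

**Theorem 2 (FDR control and power).** Suppose Assumptions 1 and 2 hold. Take any procedure that has FDR at most $q$ in every model $\mathcal N(X'\beta,I)$ with a full-rank $n\times p$ design $X'$. Apply it to $(\widehat D^{1/2}X,\widehat D^{1/2}Y^*)$. Then:

(a) Its FDR in the GLM is at most $q+\varepsilon$.

(b) Its power is at least $\inf_D\mathrm{Power}(D)-\varepsilon$. Here $\mathrm{Power}(D)$ is its expected fraction of non-nulls selected under $\mathcal N(D^{1/2}X\beta,I)$, and $D$ ranges over the weights allowed in (5).

In particular, knockoff+ run at level $q-\varepsilon$ has FDR at most $q$ in logistic and Poisson regression, with any statistic permitted by Barber and Candès (2015). No assumption on sparsity, signal size or dependence among test statistics is needed.

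The last result shows that a logarithmic leverage condition cannot be avoided.

**Theorem 3 (Necessity of small leverage).** Consider logistic regression with $K=[-1,1]$ and the one-way design with $p$ cells of $T$ observations, so that $n=pT$ and $h=1/T$. There is an absolute constant $c_1>0$ such that, if $T\le c_1\log n$ and $\sigma\le n^{1/4}$, every randomized map $Y\mapsto Y^*$ satisfies
$$\sup_{\beta\in[-1,1]^p}\mathrm{TV}\big(Y^*,\mathcal N(X\beta,\sigma^2I)\big)\ge\tfrac12-o(1)\qquad(n\to\infty).$$

## 3 Concluding remarks

For canonical GLMs with small leverage, the restriction of fixed-design FDR methods to linear models can be removed at an arbitrarily small cost in information. The same reduction transfers simultaneous confidence regions and selective inference.

Several limitations remain. The critical leverage lies between $(\log n)^{-2-o(1)}$ and $C/\log n$, and we have not closed this gap. The proof uses the canonical link and bounded linear predictors. When $p>n$, the variables must first be screened on separate rows, and the probability of losing a non-null is added to the FDR bound. Finally, the constants and the running time are large. We report no numerical experiments and do not claim that Algorithm 1 is practical as it stands.

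## Supplementary materials

### S.1 Proof of Lemma 1

Write $J=[x_-,x_+]$ and $a=a_J$. By the Bernstein–Walsh theorem, some real polynomial $P$ of degree at most $CN$ approximates $\psi''$ within $e^{-2N}$ on the rectangle of Section 2.2. It satisfies $|P(z)|\le\{C(1+|z|)\}^{CN}$ everywhere. Put $k=(2/\rho)\log N$ and
$$\varsigma(z)=\frac1{1+e^{-\sinh kz}},\qquad\Pi(z)=\varsigma(z-x_-+3\rho)\,\varsigma(x_++3\rho-z).$$

Consider the strip $|\operatorname{Im}z|\le3\omega$, where $k\omega$ is a small constant. There $\tilde z=\sinh kz$ satisfies $|\operatorname{Im}\tilde z|\le Ck\omega(1+|\operatorname{Re}\tilde z|)$. On this region the logistic function has no poles, and its derivative is bounded by $Ce^{-|\operatorname{Re}\tilde z|}$. Hence $\varsigma$ and $\Pi$ are holomorphic and lie within $Ck\omega$ of $[0,1]$. Also,
$$|\varsigma(z)-\mathbf 1\{\operatorname{Re}z>0\}|\le C\exp(-e^{k|\operatorname{Re}z|}/8)\quad\text{for }|\operatorname{Re}z|\ge\rho.$$

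Let $\gamma^0$ be the primitive of $a+(P-a)\Pi$ with $\gamma^0(x_-)=\psi'(x_-)$. Put $d=\operatorname{dist}(\operatorname{Re}z,J)$. Since $e^{k\rho}=N^2$, we have the following for large $N$.

- If $d\le2\rho$, then $|(\gamma^0)'-\psi''|\le Ce^{-2N}$. Integration gives property 2.
- If $d\le4\rho$, then (1) puts $(\gamma^0)'$ within $\delta\kappa/2$ of $[a,\bar\kappa]$.
- If $d\ge4\rho$, the decay of $\Pi$ dominates the growth of $P$, and $|(\gamma^0)'-a|\le e^{-N}$.

So $\operatorname{Re}(\gamma^0)'\ge(1-\delta/2)a$ and $|(\gamma^0)'|\le L:=2\bar\kappa$ on the strip.

Let $\chi$ be a smooth odd function, rescaled from a fixed one, with $0\le\chi'\le1$, $|\chi|\le2\omega$, and $\chi(y)=y$ for $|y|\le\omega$. For a constant $\Lambda>L$, define
$$\gamma_J(x+\mathrm iy)=\gamma^0(x+\mathrm i\chi(y))+\mathrm i\Lambda\{y-\chi(y)\}.$$
Write $(\gamma^0)'=g_1+\mathrm ig_2$. The quadratic form of the real Jacobian of $\gamma_J$ is
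$$g_1(\xi_1^2+\xi_2^2)+(1-\chi')\{(\Lambda-g_1)\xi_2^2+g_2\xi_1\xi_2\}\ge\Big(g_1-\frac{L^2}{4(\Lambda-L)}\Big)(\xi_1^2+\xi_2^2).$$
A large $\Lambda$ gives property 3. Property 1 and the symmetry hold by construction, and Cauchy's estimates give property 4. ∎

### S.2 Proof of Proposition 1

Fix $(t,r)$, and write $\nu=\nu_{t,r}$ and $Q=n(1+|r|+|z|)$. Since $h\ge1/n$, condition (2) gives $\lambda^{-1},\omega^{-1}\le n$. All estimates below are uniform in $(t,r)$.

**Step 1: The flow.** By Lemma 1 and (2), $b$ is $C$-Lipschitz, its derivatives of order $k\ge1$ are at most $n^{C_k}$, and
$$\operatorname{Re}\big[\overline{(z-z')}^{\,\top}\{b(z)-b(z')\}\big]\ge(\lambda+\alpha)|z-z'|^2.\tag{6}$$
Solutions driven by the same noise therefore contract at rate $\lambda+\alpha$. Sending the initial time to $-\infty$ gives the unique stationary solution, which is pathwise $(\lambda+\alpha)^{-1}$-Lipschitz in $r$. Its law is invariant under conjugation, so $m$ is real. Itô's formula gives $\mathbb E_z|\zeta_s|^k\le Q^{C_k}$ for all $s$, and the analogous bound under $\nu$.

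Each derivative of $\zeta_s$ in $(r,z)$ solves a linear equation with the contraction (6), forced by products of lower derivatives. By induction, it is pathwise at most $n^{C_k}$. If it includes a $z$-derivative, it is at most $n^{C_k}(1+s)^ke^{-\lambda s}$, and hence at most $n^{C'_k}e^{-\lambda s/2}$. The same equations show that the stationary solution is smooth in $(t,r)$, with derivatives whose moments are bounded by powers of $n(1+|r|)$.

**Step 2: The diffusion rarely leaves the holomorphic region.** Define
$$\tau=\inf\{s\ge0:\max_i|v_i^\top\operatorname{Im}\zeta_s|\ge\omega\},\qquad w(z)=\mathbb E_ze^{-\lambda\tau/4}.$$
The Markov property gives
$$\mathbb P_z(\tau\le s)\le e^{\lambda s/4}w(z),\qquad\mathbb E_zw(\zeta_s)\le e^{\lambda s/4}w(z).\tag{7}$$
We claim that
$$\mathbb Ew(\zeta_0)\le\Delta\tag{8}$$
in two cases: when $\zeta_0\sim\nu$, and when $\zeta_0=x+\mathrm i\xi/\sqrt\lambda$ with $x\in\mathbb R^p$ arbitrary and $\xi$ standard Gaussian.

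In both cases $\operatorname{Im}\zeta_s$ has a symmetric law. By (6), $\zeta_s$ is $\sqrt{2/\lambda}$-Lipschitz in the underlying Gaussian variables, using the Cameron–Martin norm for $W$. The Gaussian Poincaré inequality gives $\mathbb E(v^\top\operatorname{Im}\zeta_s)^2\le2|v|^2/\lambda$ for real $v$.

Since $b$ is real on $\mathbb R^p$, we have $|\operatorname{Im}b(z)|\le C|\operatorname{Im}z|$. On any time interval of length $1/n$, equation (3) now yields
$$\mathbb E\sup_s|v_i^\top\operatorname{Im}\zeta_s|\le C\sqrt{h/\lambda}\le C\omega/\sqrt N\le\omega/2.$$
The supremum is $\sqrt{2h/\lambda}$-Lipschitz. By Gaussian concentration, it reaches $\omega$ with probability at most $e^{-N/16}$. Thus $\mathbb P(\tau\le s)\le n(ns+1)e^{-N/16}$, and integrating in $s$ proves (8).

**Step 3: Almost holomorphic functions.** Let $\partial$ and $\bar\partial$ be the Wirtinger gradients in $z$. Write $f\simeq g$ if $|f-g|\le Q^Cw^c$. Under either law in Step 2, Hölder's inequality and (8) bound the expectation of such a difference by $(1+|r|+|x|)^C\Delta$, with $x=0$ in the stationary case.

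Call a smooth function $f$ *almost holomorphic* if $f$ and its derivatives of each fixed order are bounded by powers of $Q$, and $\bar\partial f$ and its derivatives of each fixed order are $\simeq0$. The exponents may depend on the order, and only finitely many orders will be used.

This class is closed under products and under $\partial$. It contains the coordinates $z_j$. It also contains the coordinates of $b$, because $w=1$ outside the open tube on which $b$ is holomorphic.

The generator of (3) is
$$\mathcal L=-(\partial-\bar\partial)^\top(\partial-\bar\partial)-b^\top\partial-\bar b^\top\bar\partial.$$
For a vector field $F$, put $\mathcal DF=\sum_j(\partial_j+b_j)F_j$, and let $\mathcal L_0f=-\mathcal D\partial f$. If $f$ is almost holomorphic, then $\mathcal Lf-\mathcal L_0f$ and its derivatives are $\simeq0$.

Let $H=\partial b$, a complex symmetric matrix. Apply the infinitesimal form of (6) to the increments $e$ and $\mathrm ie$ and average. This gives $\operatorname{Re}(\bar e^\top He)\ge\lambda|e|^2$. So the solution of $\dot U_s=-U_sH(\zeta_s)$, $U_0=I$, has norm at most $e^{-\lambda s}$. Its $z$-derivatives are at most $n^{C_k}e^{-\lambda s/2}$.

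For almost holomorphic $f$ and $F$, define
$$\Xi_f(z)=\int_0^\infty\{\mathbb E_zf(\zeta_s)-\nu f\}\,ds,\qquad\Psi_F(z)=\int_0^\infty\mathbb E_z[U_sF(\zeta_s)]\,ds.$$
By Step 1, these integrals and their derivatives converge and are bounded by powers of $Q$. The backward equation and the Feynman–Kac formula give
$$-\mathcal L\Xi_f=f-\nu f,\qquad H\Psi_F-\mathcal L\Psi_F=F.\tag{9}$$

Both functions are almost holomorphic. Indeed, on $\{\tau>s\}$ the maps $z\mapsto\zeta_s$ and $z\mapsto U_s$ are holomorphic near $z$. Hence any derivative of $\bar\partial[f(\zeta_s)]$ or $\bar\partial[U_sF(\zeta_s)]$ is bounded by
$$e^{-\lambda s/2}\{n(1+|r|+|\zeta_s|)\}^C\big(\mathbf 1\{\tau\le s\}+w(\zeta_s)^c\big),$$
where we may take $c\le1$. By Hölder's inequality and (7), the expectation is at most $Q^Ce^{-\lambda s/4}w(z)^{c/2}$. This bound is integrable in $s$.

**Step 4: Integration by parts under $\nu$.** In Steps 4 and 5, $\approx$ means equality up to $(1+|r|)^C\Delta$.

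Since $H$ is symmetric, the operators $\partial_j+b_j$ commute. Also, $\partial_k(\partial_j+b_j)=(\partial_j+b_j)\partial_k+H_{jk}$. These two facts give the exact identity
$$\mathcal L_0\mathcal D\Psi=\mathcal D(\mathcal L_0\Psi-H\Psi).$$
Taking $\Psi=\Psi_F$ and using (9), we obtain $\mathcal DF\simeq-\mathcal L\mathcal D\Psi_F$. By stationarity,
$$\nu[\mathcal DF]\approx0\quad\text{for every almost holomorphic }F.$$

Now let $f$ and $g$ be polynomials of degree at most two with bounded coefficients, and take $F=g\,\partial\Xi_f$. By (9), $\mathcal D\partial\Xi_f\simeq f-\nu f$. Therefore
$$\nu[\partial g^\top\partial\Xi_f]\approx-\operatorname{Cov}(g,f),\tag{10}$$
where $\operatorname{Cov}(g,f)=\nu[gf]-\nu g\,\nu f$, without conjugation.

**Step 5: Proof of (a).** Let $\nu'$ and $\mathcal L'$ correspond to other parameter values. Then (9) gives $\nu'f-\nu f=\nu'[(\mathcal L'-\mathcal L)\Xi_f]$. Divide by the parameter increment, pass to the limit, discard the $\bar\partial$ terms and apply (10). The result is
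$$\partial_{r_j}\nu f\approx-\operatorname{Cov}(z_j,f),\qquad\partial_t\nu f\approx-\tfrac12\operatorname{Cov}(z^\top Mz,f).\tag{11}$$

Let $\Gamma_{jl}$ and $\Gamma_{jkl}$ be the second and third central moments of $\nu$, again without conjugation. Taking $f=z_l$ and $f=z_jz_l$ in (11) yields
$$\partial_{r_j}m_l\approx-\Gamma_{jl},\qquad\partial_{r_k}\Gamma_{jl}\approx-\Gamma_{jkl},$$
$$\partial_tm_l\approx-\sum_j\Gamma_{lj}(Mm)_j-\tfrac12\sum_{j,k}M_{jk}\Gamma_{jkl}.$$
The first relation proves the near symmetry of $\nabla m$.

The error in that relation is at most $(1+|r|)^Cn^Ce^{-cN}$ for every $r$. By Step 1, its second derivatives are at most $\{n(1+|r|)\}^C$. Taylor's formula with increment $e^{-cN/2}$ shows that its gradient is also $\approx0$. Hence $\partial_{r_j}\partial_{r_k}m_l\approx\Gamma_{jkl}$. Substituting these relations into the expression in (a) cancels every term.

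**Step 6: Proof of (b).** Here $t=0$, and $\approx$ means equality up to $\Delta$. Put $\zeta^*=G/\lambda+\mathrm i\xi/\sqrt\lambda$, with $\xi$ an independent standard Gaussian vector. Conditionally on $G$ and the responses, this is one of the laws in Step 2. All fixed moments of $R$ and $\zeta^*$ are bounded by powers of $n$.

Fix $j$ and let $F(r,z)=\partial\Xi_{z_j}(z)$. By Step 1, $F$ is jointly smooth with polynomially bounded derivatives. By (9), $\mathcal DF\simeq z_j-m_j(0,r)$. It therefore suffices to prove
$$\mathbb E[\varphi(R)\,\mathcal DF(R,\zeta^*)]\approx0\tag{12}$$
uniformly over smooth, compactly supported $\varphi$ with $|\varphi|\le1$.

At $r=R$ we have
$$b(\zeta^*)=\sum_{i\in\mathcal I}v_i\{\gamma_i(v_i^\top\zeta^*)-Y_i\}+\mathrm i\sqrt\lambda\,\xi.$$
Gaussian integration by parts replaces $\mathrm i\sqrt\lambda\,\xi^\top F$ by $-(\partial-\bar\partial)^\top F$. So, up to $\Delta$, the left side of (12) equals
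$$\sum_{i\in\mathcal I}\mathbb E\big[\{\gamma_i(v_i^\top\zeta^*)-Y_i\}\,\varphi(R)\,v_i^\top F(R,\zeta^*)\big].\tag{13}$$

Fix $i$, and put $A=v_i^\top\zeta^*-\theta_i$ and $R^-=R-v_iY_i$. By (2), $\mathbb P(|A|>\omega/2)\le e^{-N/8}$. Let $\chi_i$ be a smooth cutoff, rescaled from a fixed one, that equals one within $\omega/2$ of $\theta_i$ and vanishes beyond distance $\omega$. Set
$$f(r,z)=\varphi(r)\,v_i^\top F(r,z)\,\chi_i(v_i^\top z).$$
By property 2 of Lemma 1, the $i$th term of (13) is $\approx\mathbb E[\{\psi'(\theta_i+A)-Y_i\}f(R,\zeta^*)]$.

For smooth $\Phi(r,z)$ with polynomially bounded derivatives, evaluated at $(R^-+\text{constant},\zeta^*)$, integration by parts in $(G,\xi)$ gives
$$\mathbb E[A\Phi]=\mathbb E[v_i^\top\nabla_r\Phi+2\lambda^{-1}v_i^\top\bar\partial\Phi].$$
Consequently, for fixed $y\in\mathbb R$ and $a\in[0,1]$,
$$\frac d{da}\mathbb E\big[f(R^-+ayv_i,\zeta^*)e^{(1-a)yA}\big]=-\frac{2y}\lambda\,\mathbb E\big[v_i^\top\bar\partial f(R^-+ayv_i,\zeta^*)\,e^{(1-a)yA}\big].$$
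The right side contains no derivative of $\varphi$. Its modulus is at most $(1+|y|)^Ce^{\omega|y|}\Delta$: use (8) for $\bar\partial F$, and the tail bound on $A$ for $\bar\partial\chi_i$.

Integrate over $a$, multiply by $y$, and average over the law of $Y_i$. The error stays of order $\Delta$ because $\omega\le r_0/15$. Since $\mathbb E[Y_ie^{Y_iz}]=\psi'(\theta_i+z)e^{\psi(\theta_i+z)-\psi(\theta_i)}$, we obtain
$$\mathbb E[Y_if(R,\zeta^*)]\approx\mathbb E\big[f(R^-,\zeta^*)\,\psi'(\theta_i+A)\,e^{\psi(\theta_i+A)-\psi(\theta_i)}\big].$$
Repeat the argument with $\psi'(v_i^\top z)f$ in place of $f$, without multiplying by $y$. This shows that $\mathbb E[\psi'(\theta_i+A)f(R,\zeta^*)]$ is $\approx$ the same right side. Each term of (13) is therefore $\approx0$, which proves (12). ∎

### S.3 Proof of Proposition 2

Put $R_t=S+G-Z_t$, and let $\mathcal F_t$ be generated by $(Z_s)_{s\le t}$. Step 1 above gives $|m(t,r)|\le n^C(1+|r|)$, so all moments of $R_t$ are finite. We will bound them by powers of $n$ below. Unless stated otherwise, $m$ and its derivatives are evaluated at $(s,R_s)$.

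**An exact identity.** Fix a unit vector $e$ and a scalar $a$. The process $g_s=m(s,R_s+ae)-m(s,R_s)$ is bounded by $|a|/\lambda$. Change measure by the density
$$\exp\Big\{-ae^\top(G/\lambda-u)-\frac{a^2}{2\lambda}+\int_0^tg_s^\top M^{1/2}dB_s-\frac12\int_0^tg_s^\top Mg_s\,ds\Big\}.$$
By Girsanov's theorem, the triple $(S,\,G+ae,\,B-\int M^{1/2}g_s\,ds)$ then has the original law of $(S,G,B)$ on $[0,t]$. The process $Z$ solves (4) with these inputs, so its law is unchanged. Differentiating at $a=0$ gives
$$\mathbb E\Big[G/\lambda-u-\int_0^t\nabla m^\top M^{1/2}dB_s\ \Big|\ \mathcal F_t\Big]=0.\tag{14}$$

**Itô's formula and moments.** Let $\mathcal E_s$ be the vector inside the second term of Proposition 1(a). Itô's formula gives
$$m(t,R_t)=m(0,R_0)-\int_0^t\nabla m\,M^{1/2}dB_s+\int_0^t\mathcal E_s\,ds.\tag{15}$$

We may assume $N\ge C\log n$ for a large $C$. Otherwise the claim follows, after enlarging the exponent in $\Delta$, from any polynomial moment bound; in Algorithm 1 this case does not arise, and we take $N\ge C\log n$ as a standing convention in Proposition 2.

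In both uses of the amplifier in Algorithm 1 we will also have
$$\|M\|\le C(\lambda+\alpha),\tag{16}$$
and **Proposition 2 is asserted, and used, only under (16)**. The drift of (4) is then $C$-Lipschitz, so Gronwall's inequality gives $\sup_{t\le1}\mathbb E|R_t|^k\le n^{C_k}$. Proposition 1(a) now implies $\mathbb E|\mathcal E_s|\le\Delta$ and $\mathbb E\|\nabla m-\nabla m^\top\|^2\le\Delta$.

**The conditional drift.** Put $\hat m_t=\mathbb E[m(t,R_t)\mid\mathcal F_t]$. The path $Z$ depends on $(S,G)$ only through $R_0$. Combining (14) and (15) therefore gives
$$\hat m_t-u=\mathbb E\Big[m(0,R_0)-\mathbb E[G/\lambda\mid R_0]+\int_0^t(\nabla m^\top-\nabla m)M^{1/2}dB_s+\int_0^t\mathcal E_s\,ds\ \Big|\ \mathcal F_t\Big].$$
By Proposition 1(b) and Itô's isometry, $\mathbb E|\hat m_t-u|\le\Delta$.

The innovation theorem (Liptser and Shiryaev, 2001, Chapter 7) states that $\widehat B_t=M^{-1/2}(Z_t-\int_0^tM\hat m_s\,ds)$ is a standard Brownian motion. Thus
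$$Z_1=Mu+M^{1/2}\widehat B_1+M\int_0^1(\hat m_s-u)\,ds,$$
which is the required coupling. ∎

### S.4 Proof of Theorem 1

We fix $C_0$ first and then take $c_0$ small. Assumption 2 gives $\lambda_0\omega^2/2\ge Nh$, so the second condition in (2) holds at every use of the amplifier.

We use one elementary fact. If two laws are at $\mathcal W_1$ distance $d$, adding independent Gaussian noise with covariance at least $s^2I$ to each brings them within total variation $d/s$.

**The row sets.** Assign rows independently, placing each in $\mathcal I_k$ with probability $\phi/N$. By the matrix Chernoff inequalities (Tropp, 2012), the requirements of step 1 fail with probability at most
$$Np\,e^{-\phi/(8Nh)}+p\,e^{-\phi/(3h)}<\varepsilon/4.$$
So suitable sets exist and can be found by random sampling.

**The seed.** In step 2, $(1-\delta)\kappa\phi/(2N)\ge8\lambda_0$. Hence (2) and (16) hold with $\alpha=4\lambda_0$, and $Mm$ is 1-Lipschitz. For fixed responses and noise, Gronwall's inequality shows that $Z^{(k)}$ is $(e-1)$-Lipschitz in $G_{k-1}$.

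Let $d_k=\mathcal W_1(Z^{(k)}/4,\mathcal N(\lambda_0u,\lambda_0I/4))$. The $\mathcal W_1$ distance from $G_k$ to the seed law is at most $d_k$. For $k=0$ it is at most $d_0:=C\sqrt n$. Since $G_{k-1}$ is independent of the responses in $\mathcal I_k$, Proposition 2 gives
$$d_k\le\frac{e-1}4\,d_{k-1}+\Delta\le\frac12d_{k-1}+\Delta.$$
Thus $d_N\le\Delta$. Because $G_N$ includes fresh Gaussian noise, it is within total variation $\Delta$ of an exact seed.

At this cost, we may suppose that $G^+$ and $G^-$ are independent seeds with information $\lambda_0I/2$, and that they are independent of the unused responses. Except with probability $\Delta$, we then have $\max_i|\hat\theta_i-\theta_i|\le\rho$. Condition on a value of $G^+$ with this property.

**The final amplification.** The rows used in step 2 contribute at most $2\phi\bar\kappa I=\delta\kappa I\preceq\delta\widehat H$ to $\widehat H$. So in step 4 the right side of the matrix inequality in (2) is at least $(1-2\delta)\widehat H$. Conditions (2) and (16) hold with $\alpha=\delta\kappa$.

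By Proposition 2, $M^{-1}Z$ is within $\mathcal W_1$ distance $\Delta$ of $\mathcal N(u,M^{-1})$. The noise in step 5 has covariance at least $cI$. Hence $\hat\beta$ is within total variation $\Delta$ of $\mathcal N(\beta,(X^\top\widehat DX)^{-1})$, and step 6 maps this law to $\mathcal N(X\beta,\widehat D^{-1})$.

By (1), $\widehat D$ satisfies the bounds in (5). On the exceptional event for $G^+$, define the comparison pair using $D=\operatorname{diag}\{\psi''(\theta_i)\}$. The total error is $n^Ce^{-cN}$, which is at most $\varepsilon$ for large $C_0$.

**Discretization.** Let $s>0$ be a small tolerance. By (6), the Euler scheme for (3) with step $s^2\le c\lambda$ contracts by a factor $1-\lambda s^2/2$ per step. Its one-step $L^2$ error is at most $n^C(1+|r|)s^3$. Its error is therefore at most $n^C(1+|r|)s$, uniformly in time.

Run the scheme to time $\lambda^{-1}\log(1/s)$ and average the real parts of $\lceil s^{-2}\rceil$ independent runs. This estimates $m(t,r)$ with $L^2$ error at most $n^C(1+|r|)s$.

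The drift in (4) is $C$-Lipschitz in $r$ by (16), and $n^C(1+|r|)$-Lipschitz in $t$. Euler's scheme for (4), with step $s^2$ and the estimated drift, thus has $L^2$ error at most $n^Cs(1+\|R_0\|_{L^2})$. The contraction in step 2 keeps these input norms polynomial in $n$. The errors enter the argument above additively, so $s=(\varepsilon/n)^C$ suffices. ∎

### S.5 Proof of Theorem 2

Conditionally on $D$, the pair $(D^{1/2}X,D^{1/2}Y^\circ)$ is a Gaussian linear model with coefficient vector $\beta$. The false discovery proportion and the fraction of non-nulls selected both lie in $[0,1]$. By Theorem 1, replacing $(D,Y^\circ)$ with $(\widehat D,Y^*)$ changes each expectation by at most $\varepsilon$. ∎

### S.6 Proof of Theorem 3

We use moment-matching priors, a classical device (see Cai and Low, 2011). Let $k\in\{T+1,T+2\}$ be odd, and put $\pi_j=1/3+j/(3k)$ for $0\le j\le k$. Let $P_1$ place mass $2^{1-k}\binom kj$ on $\pi_j$ for odd $j$, and let $P_0$ do the same for even $j$. The mean value theorem for finite differences gives, for smooth $f$,
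$$\int f\,d(P_1-P_0)=2^{1-k}(3k)^{-k}f^{(k)}(\pi^*)\quad\text{for some }\pi^*\in[1/3,2/3].$$

The two priors therefore share their first $T$ moments. Draw the cell success probabilities independently from either prior. The law of $Y$, and hence that of $Y^*$, is the same in both cases.

On the other hand,
$$\operatorname{logit}^{(k)}(\pi)=(k-1)!\{\pi^{-k}+(1-\pi)^{-k}\}\ge2^{k+1}(k-1)!.$$
So the prior means of a cell logit differ by at least $4(3e)^{-k}/k$. This exceeds $n^{-1/8}$ when $c_1$ is small and $n$ is large.

Under either Gaussian target mixture, the average of the $n$ coordinates has the corresponding prior mean and variance at most $1/p+\sigma^2/n=O(n^{-1/2})$. By Chebyshev's inequality, the two target mixtures are at total variation distance $1-o(1)$. The triangle inequality and the convexity of total variation complete the proof. ∎
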